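# Diagonalizability of replicated transfer matrices at real replica number for the random field Ising chain

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the replicated transfer matrix of the random field Ising chain can still be diagonalized when the replica number $n$ is not an integer. We consider uniform non-zero bonds and i.i.d. non-constant fields with finite exponential moments, and let the continued transfer matrix act on analytic functions. In the replica sector $\rho$, the first $\max\{1,\lfloor n\rfloor-2\rho+2\}$ eigenvalues are real and simple for every such field distribution. This number is optimal for all $n$ and $\rho$: for weak ferromagnetic bonds and suitably biased binary fields the next two eigenvalues are non-real. If the fields are symmetric, or the bonds antiferromagnetic, the entire spectrum is real and the eigenvectors form a basis, for every real $n$. We also obtain strict inequalities between different sectors, and total positivity of order $l$ for the $n$-th moment of the partition function of a ferromagnetic chain when $n>l-2$. The main tool is a rule of signs for homogeneous functions of non-integer degree which survives the disorder average.

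## 1. Introduction

The replica method replaces a disordered Ising chain by a uniform chain with a $2^n\times2^n$ transfer matrix. Weigt and Monasson [1] split this matrix into sectors $\rho=0,1,\ldots$, using the permutation symmetry of the replicas, and related the leading eigenvalues at $n=0$ to moments of correlation functions. Nikoletopoulos and Coolen [2] obtained for each sector an integral operator which makes sense for every real $n$, as is needed for models with slowly evolving disorder. Lucibello, Morone and Rizzo [3] expressed free energies and correlations as sums over all eigenvalues of these operators. They noted that for integer $n$ the matrix is diagonalizable with real spectrum, and carried the resulting spectral sums over to $n\to0$. Related operators for random products in $SL(2,\mathbb R)$ are studied in [4].

This leaves a basic question. Do the eigenvalues remain real, and the eigenvectors complete, once $n$ leaves the positive integers? The argument for integer $n$ uses a scalar product whose continuation is in general indefinite.

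The other classical source of real spectra is total positivity [5, 6]. It applies to the finite blocks at integer $n$, and to special field densities such as the Gaussian, but the kernels of [2] are not totally positive in general. Without disorder, fractional powers are well understood: the kernel $(1+uv)^n$ is totally positive of order $l$ when $n$ exceeds the FitzGerald–Horn exponent $l-2$ [7, 8, 9]. Total positivity is, however, usually destroyed by averaging.

In this paper we show that for the random field chain it survives, up to exactly this exponent. We construct an integer-valued quantity, defined for real $n$, which is increased neither by a bond nor by an average over fields. It forces the first $\max\{1,\lfloor n\rfloor-2\rho+2\}$ eigenvalues of sector $\rho$ to be real and simple (Theorem 1). For symmetric fields or antiferromagnetic bonds these eigenvalues account for all the indefinite directions of the continued scalar product, and we obtain a complete diagonalization (Theorem 2).

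We then give three applications. We locate the second eigenvalue of the $2^n\times2^n$ matrix, show that Theorem 1 is optimal (Theorem 3), and derive determinantal inequalities for fractional moments of the partition function (Theorem 4).

Three ideas are borrowed. The operators $z\,d/dz-c$ come from Laguerre's proof of Descartes' rule [10]. The passage from a non-increasing integer quantity to spectral gaps follows the theory of invariant cones of finite rank [11]. The symmetrization on a space of analytic functions resembles that of the transfer operator of the Gauss map [12].

## 2. Definitions

We absorb the inverse temperature into the parameters and consider the Hamiltonian
$$-J\sum_i\sigma_i\sigma_{i+1}-\sum_i\theta_i\sigma_i .$$
Unless stated otherwise, **we assume that $J\neq0$ and that the fields are i.i.d., not constant, with $\langle e^{a\theta}\rangle_\theta<\infty$ for all real $a$.** We write $t=\tanh J$, $\epsilon=\operatorname{sgn}J$ and
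$$K=\begin{pmatrix}e^J&e^{-J}\\ e^{-J}&e^J\end{pmatrix},\qquad D_\theta=\begin{pmatrix}e^\theta&0\\0&e^{-\theta}\end{pmatrix},\qquad P=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

The replicated transfer matrix is $T_n=\langle(D_\theta K)^{\otimes n}\rangle_\theta$. For real $n$ and integer $\rho\ge0$ the kernels of [2] are
$$\Lambda_\rho(x,x')=e^{nB(x')}[A'(x')]^\rho\,\big\langle\delta[x-\theta-A(x')]\big\rangle_\theta ,\tag{1}$$
where $A$ and $B$ are defined by $K(e^x,e^{-x})=e^{B(x)}(e^{A(x)},e^{-A(x)})$. One has $\tanh A=t\tanh x$, $A'=e^{-2B}\det K$ and $|A'|\le|t|$.

We put
$$m=n-2\rho,\qquad r=\max\{1,\lfloor m\rfloor+2\},\qquad b_j=\binom mj .$$
We identify a test function $\phi(x)$ with the function $F(z_+,z_-)$ on the open positive quadrant which is homogeneous of degree $m$ and obeys $F(e^x,e^{-x})=\phi(x)$. The action of (1) on test functions is then $\epsilon^\rho L_\rho$, where
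$$L_\rho F=|\det K|^\rho\,\overline F\circ K,\qquad \overline F=\langle F\circ D_\theta\rangle_\theta .\tag{2}$$

Upon writing $F=[\frac12(z_++z_-)]^m\hat F(u)$ with $u=(z_+-z_-)/(z_++z_-)$, and $\kappa=(2\cosh J)^n|t|^\rho$, this becomes
$$\widehat{L_\rho F}(u)=\kappa\left\langle(\cosh\theta+tu\sinh\theta)^m\,\hat F\!\left(\frac{\sinh\theta+tu\cosh\theta}{\cosh\theta+tu\sinh\theta}\right)\right\rangle_\theta .\tag{3}$$
As is customary for transfer operators [13], we work with analytic functions. Let $\mathcal H_m$ be the real Hilbert space of those $F$ for which $\hat F=\sum_ja_ju^j$ obeys
$$\|F\|^2=\sum_{j\ge0}(1+j)^{m+1}|t|^{-j}a_j^2<\infty .$$
This norm controls $\hat F$ and its derivatives on the closed unit disc. By (3) it therefore controls $\widehat{L_\rho F}$ on any disc of radius less than $|t|^{-1}$. Since $|t|^{-1}>|t|^{-1/2}$, the operator $L_\rho$ is compact.

We list its complex eigenvalues as $\lambda_{\rho,0},\lambda_{\rho,1},\ldots$, by decreasing modulus and with algebraic multiplicity, padding with zeros if necessary. If $\theta$ has a density, (3) is also compact on $C[-1,1]$. As $\mathcal H_m$ is dense in that space, the non-zero spectrum there is the same.

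The operator $L_\rho$ is injective. Indeed, if $F(z,1)\sim az^j$ as $z\to0$ with $a\ne0$, dominated convergence gives $\overline F(z,1)\sim a\langle e^{(2j-m)\theta}\rangle_\theta z^j$. Thus $\overline F\neq0$, and $\overline F\circ K\ne0$ by analyticity.

The physical meaning of $L_\rho$ is as follows. Let $Z(x,y)$ be the partition function of an open chain $\sigma_0,\ldots,\sigma_N$ whose end spins feel fixed fields $y$ and $x$. Their connected correlation is $C=4(\det K)^N/Z^2$. Hence its disorder-averaged moments obey
$$\overline{Z^n|C|^\rho}=|4\det K|^\rho\,(L_\rho^{N-1}F_y)(e^x,e^{-x}),\tag{4}$$
where $F_y(\mathbf z)=[(e^y,e^{-y})\cdot K\mathbf z]^m$ belongs to $\mathcal H_m$.

## 3. Counting sign changes at real replica number

### 3.1. A detour: integer degree

When $m$ is a non-negative integer, $L_\rho$ preserves the homogeneous polynomials of degree $m$. The field average multiplies each coefficient of such a polynomial by a positive number. The substitution $F\mapsto F\circ K$ does not increase the number of sign changes among the coefficients. This is the setting of [5].

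For other $m$ there is no finite list of coefficients. Note, however, that $k$ sign changes can be removed by multiplying the coefficient of $z_+^jz_-^{m-j}$ by $q(j)$, for a suitable polynomial $q$ of degree $k$. This operation is $q(\Theta)$, with $\Theta=z_+\partial/\partial z_+$, and it makes sense for every $m$. It remains to find the right restriction on $q$.

### 3.2. The variation of a homogeneous function

We call $q(X)=\prod_{i=1}^k(X-c_i)$ *admissible* if $k=0$, or if the gaps
$$d_1=c_1,\qquad d_i=c_i-c_{i-1}-1\quad(2\le i\le k),\qquad d_{k+1}=m-c_k\tag{5}$$
are all non-negative. The roots thus lie in $[0,m]$, at mutual distances of at least one. The gaps add up to $m+1-k$. We call a non-negative integer $k$ *subcritical* if $k=0$ or $k<m+1$.

Let $F$ be real analytic on the open quadrant and homogeneous of degree $m$. We put
$$H_qF=(z_+z_-)^{-k}q(\Theta)F,$$
which is homogeneous of degree $m-2k$. The *variation* $V(F)$ is the least degree of an admissible $q$ for which $H_qF$ does not take both signs. We set $V(F)=\infty$ if there is no such $q$.

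Three properties follow directly.

1. If $F_j\to F$ locally uniformly with all derivatives, then $V(F)\le\liminf V(F_j)$. This is because the admissible polynomials of a given degree form a compact set.
2. For a positive diagonal matrix $D$ one has $H_q(F\circ D)=(\det D)^k(H_qF)\circ D$. If $\hat F$ is analytic on the closed unit disc we may average this identity. We obtain $H_q\overline F=\overline{H_qF}$, and so $V(\overline F)\le V(F)$.
3. The polynomial $q^*(X)=(-1)^kq(m-X)$ has the gaps of $q$ in reverse order, and $H_{q^*}(F\circ P)=(-1)^k(H_qF)\circ P$. Hence $V(F\circ P)=V(F)$.

### 3.3. The effect of a bond

A bond does not commute with $\Theta$, so the roots of $q$ will have to move.

**Proposition 1.** *Let $M$ be a $2\times2$ matrix with non-negative entries and positive determinant. Then $V(F\circ M)\le V(F)$.*

*If $V(F\circ M)=k$, and $H_qF\ge0$ for an admissible $q$ of degree $k$, then there is an admissible $\tilde q$ of degree $k$ with*
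$$H_{\tilde q}(F\circ M)\ \ge\ (\det M)^k\,(H_qF)\circ M .\tag{6}$$
*If moreover $M$ has positive entries and $1\le k<m+1$, then $\tilde q$ can be chosen with all roots in $(0,m)$, and such that equality in (6) holds on at most one ray.*

*Proof.* We show by induction on $k$ that (6) can be achieved whenever $H_qF\ge0$, $\deg q=k$ and $V(F\circ M)\ge k$. This also gives the first assertion. The case $k=0$ is trivial. For $k\ge1$ the induction hypothesis tells us that the property $V<k$ is preserved by all the matrices in question.

We can factorize $M=S_{a_1}D\,PS_{a_2}P$, where $S_a(z_+,z_-)=(z_++az_-,z_-)$, $a_1,a_2\ge0$, and $D$ is positive and diagonal. All intermediate functions have $V\geq k$. By properties 2 and 3 it suffices to treat $M=S_{a_1}$. We write $f_a(z)=F(z+a,1)$, so that $\Theta=z\,d/dz$ and $V(f_a)\ge k$ for $0\le a\le a_1$.

*The motion of the roots.* For a root vector $c$ put $q_i(X)=q(X)/(X-c_i)$ and $g_i=q_i(\Theta)f_a$. If $q$ is admissible then so is $q_i$, and therefore $g_i$ takes both signs.

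By compactness there is one compact interval $I\subset(0,\infty)$ on which every $g_i$ takes both signs, for all $a\in[0,a_1]$ and all $c$ near the admissible set. This remains true if $f_0$ is replaced by $f_0+\eta z^{m+1}$ with small $\eta\ge0$, as we now do. Define
$$\zeta_i=\min I+\operatorname{Leb}\{z\in I:g_i(z)<0\},\qquad \omega_i=c_i\prod_{j\ne i}\frac{c_i-c_j-1}{c_i-c_j}.$$
Since $g_i$ has finitely many zeros in $I$, the number $\zeta_i$ is continuous in $(\eta,a,c)$. Starting from the roots of the given polynomial, we use Peano's theorem to solve
$$\frac{dc_i}{da}=-\frac{\omega_i}{\zeta_i}.\tag{7}$$

Near the admissible set we have $\omega_i/\zeta_i=\gamma_id_i$, with $\gamma_i$ continuous and positive. With $\gamma_0=\gamma_{k+1}=0$, the gaps obey
$$\frac{d}{da}d_i=\gamma_{i-1}d_{i-1}-\gamma_id_i .\tag{8}$$
They therefore remain non-negative, and the solution exists on all of $[0,a_1]$. Moreover, if $d_i(0)>0$, then $d_j(a)>0$ for all $j\ge i$ and $a>0$.

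*The transport equation.* We have the polynomial identity
$$X\,q(X-1)=(X-k)\,q(X)-\sum_i\omega_i\,q_i(X),$$
since the two sides share their two leading coefficients and their values at $c_1,\ldots,c_k$. We also have $\partial_af_a=z^{-1}\Theta f_a$ and $q(\Theta)z^{-1}=z^{-1}q(\Theta-1)$. Along a solution of (7), the function $H(a,z)=z^{-k}q(\Theta)f_a(z)$ consequently satisfies
$$(\partial_a-\partial_z)H=z^{-k}\sum_i\omega_i\Big(\frac1{\zeta_i}-\frac1z\Big)g_i(z).\tag{9}$$

Suppose that $H(a,\cdot)\ge0$ on an interval containing $I$. As $(z^{-c_i}g_i)'=z^{k-c_i-1}H$, the non-constant analytic function $z^{-c_i}g_i$ is strictly increasing there. Thus $g_i(z)$ has the sign of $z-\zeta_i$, and every term on the right of (9) is non-negative on this interval.

*Positivity.* First let $\eta>0$. Then $H(0,\cdot)>0$, because $q(m+1)>0$. Consider the compact region
$$0\le a\le a_1,\qquad \delta\le z\le\delta^{-1}-a,$$
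with $\delta$ so small that all its sections contain $I$. If $H$ had a zero in this region, we could choose one with minimal $a$. Up to that value of $a$, equation (9) shows that $H$ is non-decreasing along the lines $z+a=\text{const}$. The line through the zero stays in the region when traced back to $a=0$, which gives a contradiction. As $\delta$ is arbitrary, $H>0$ everywhere.

Now let $\eta\to0$. By the Arzelà–Ascoli theorem we obtain a solution of (7) for $\eta=0$ with $H\ge0$ everywhere. Integration of (9) gives $H(a_1,z)\ge H(0,z+a_1)$, which is (6).

*Strictness.* If $M$ has positive entries then $a_1,a_2>0$. If $k<m+1$ then some gap is initially positive, so $d_{k+1}>0$ after the first shear. Since $P$ reverses the gaps, the second shear starts with $d_1>0$, and it ends with all gaps positive.

Throughout the second shear $\omega_1>0$, so the right-hand side of (9) is positive unless $z=\zeta_1(a)$. At most one line $z+a=\text{const}$ can coincide with this curve. ∎

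We also need a supply of functions with small variation.

**Lemma 1.** *Let $k=0$ or $1\le k\le m+1$. Every linear combination of $k+1$ functions $(z_++w_jz_-)^m$ with $w_j>0$ has $V\le k$.*

*Proof.* We use induction on $k$, for all $m$ simultaneously. The case $k=0$ is clear. Let $f=\sum_{j=0}^k\alpha_j(z+w_j)^m$ with $w_0<\dots<w_k$. By Proposition 1 we may subtract $w_0$ from all $w_j$, and so assume that $w_0=0$. Then
$$(\Theta-m)f=-m\sum_{j=1}^k\alpha_jw_j(z+w_j)^{m-1}.$$
By induction $q(\Theta)(\Theta-m)f$ has one sign, for some $q$ of degree at most $k-1$ which is admissible for $m-1$. The polynomial $(X-m)q(X)$ is admissible for $m$. ∎

## 4. Construction and properties of eigenvectors

We abbreviate $L=L_\rho$. Section 3 shows that $V(LF)\le V(F)$ on $\mathcal H_m$. For $J<0$ one writes $K=(KP)P$ and uses property 3.

If $H_qF\ge0$ with $q$ admissible and $\deg q=V(LF)=k$, then (6) becomes
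$$\epsilon^kH_{\tilde q}\,L_\rho F\ \ge\ L_{\rho+k}\,H_qF ,\tag{10}$$
with the right-hand side defined by (2). For $1\le k<m+1$ this inequality is strict except on at most one ray.

We also use the positive eigenmeasures of (1). Formula (3) defines a positive operator on $C[-1,1]$. The Schauder–Tychonoff theorem gives a probability measure $\nu_\rho$ and a number $\mu_\rho>0$ with
$$\nu_\rho(L_\rho F)=\mu_\rho\,\nu_\rho(F),\qquad \nu_\rho(F)=\int\hat F\,d\nu_\rho .\tag{11}$$
This identity extends to all non-negative measurable $F$. By (3), $\nu_\rho$ has no mass at $\pm1$. It is not a point mass, because $\theta$ is not constant.

When $H_qF\ge0$, equation (11) expresses $\nu_{\rho+k}(H_qF)$ as the integral of a multiple of $(H_q\overline F)\circ K$, which is continuous up to $u=\pm1$. Hence $\nu_{\rho+k}(H_qF)$ is continuous in $q$ and bounded by a constant times $\|F\|$.

### 4.1. Orbits of constant variation

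We call $F$ *strict* if $H_qF$ has no zero in the open quadrant, for some admissible $q$ of degree $V(F)$.

**Lemma 2.** *Let $F\in\mathcal H_m$ be non-zero, with $V(F)$ subcritical. Then $L^NF$ is strict for all large $N$, and $\liminf_N\|L^NF\|^{1/N}>0$.*

*Proof.* After discarding finitely many iterates, $V(L^NF)=k$ is constant. By (10) there are functions $H_N=\pm H_{q_N}L^NF\ge0$ with $H_{N+1}\ge L_{\rho+k}H_N$. The function $H_1$ is not identically zero. This follows from injectivity if $k=0$, and from the strictness of (10) otherwise.

Fix two points $\theta_1<\theta_2$ in the support of the fields, and view $H_N$ as a function of $x$. If $H_{N+1}(x)=0$, then $H_N$ vanishes at both $\theta_1+A(x)$ and $\theta_2+A(x)$. Since $A$ is injective, each such step enlarges a finite set of zeros. Thus $H_1$ has at least $N+1$ zeros in $[\theta_1-|J|,\theta_2+|J|]$. By analyticity this is impossible for large $N$.

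For such $N$ we have $\nu_{\rho+k}(H_{N+1})\ge\mu_{\rho+k}\nu_{\rho+k}(H_N)>0$, and so $\|L^NF\|\ge\text{const}\cdot\mu_{\rho+k}^N$. ∎

**Lemma 3.** *Let $k$ be subcritical. In (a) and (b), let $F\in\mathcal H_m$ be non-zero with $V(F)=V(LF)=k$.*

*(a) There are no admissible $q,q'$ of degree $k$ with $H_qF\ge0\ge H_{q'}F$.*

*(b) If $F$ is strict, then $V(LF')\le k$ for all $F'$ near $F$.*

*(c) There is no $L$-invariant subspace of finite dimension at least two on whose non-zero elements $V\equiv k$.*

*Proof.* Choose a matrix $M$ with positive entries, so close to the identity that $\det M>0$ and $M^{-1}K$ has positive entries. Since $\overline F$ is analytic and non-zero, we can arrange that it vanishes on neither column of $M$. The function $U=\overline F\circ M$ is analytic up to the boundary rays of the quadrant. It has $V(U)=k$, because $LF$ is a multiple of $U\circ M^{-1}K$.

Suppose $H_qF\ge0$. Proposition 1 gives a $\tilde q$ with roots in $(0,m)$ and $\tilde q(\Theta)U\ge0$. At the boundary points $(1,0)$ and $(0,1)$ this function equals $\tilde q(m)U(1,0)$ and $\tilde q(0)U(0,1)$, respectively. Both numbers are non-zero, hence positive. In particular $U(1,0)>0$. The inequality $H_{q'}F\le0$ would give $U(1,0)<0$ in the same way, which proves (a).

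If $F$ is strict, say $H_qF>0$, then (6) shows that $\tilde q(\Theta)U$ is positive on the whole closed segment from $(1,0)$ to $(0,1)$. This is an open condition on $F$, which proves (b).

In (c), the non-zero elements would be covered by two relatively closed sets, according to the sign of $H_qF$. These sets are exchanged by $F\mapsto-F$, and are disjoint by (a). This contradicts connectedness. ∎

### 4.2. The leading eigenvalues

**Theorem 1.** *Under the assumptions of section 2, for every real $n$ and integer $\rho\geq0$, the eigenvalues $\lambda_{\rho,k}$ with $k<r$ are real and algebraically simple, with $\epsilon^k\lambda_{\rho,k}>0$ and*
$$|\lambda_{\rho,0}|>|\lambda_{\rho,1}|>\dots>|\lambda_{\rho,r-1}|>|\lambda_{\rho,r}| .$$
*Different sectors are related by*
$$|\lambda_{\rho,k}|>\lambda_{\rho+k,0}\qquad\text{for }1\le k<m+1 .\tag{12}$$
*If $m$ is a non-negative integer, the two sides of (12) are equal for $k=m+1$.*

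*Proof.* Let $\mathcal X$ be the space of homogeneous polynomials of degree $m$ if $m\in\{0,1,\ldots\}$, and $\mathcal X=\mathcal H_m$ otherwise. The functions
$$\hat E_v(u)=(1+uv)^m=\sum_jb_ju^jv^j,\qquad |v|<|t|^{1/2},$$
span a dense subspace of $\mathcal X$, as one sees by differentiating in $v$. For subcritical $j$, any $j+1$ of them are linearly independent, because $b_0,\ldots,b_j\ne0$.

We show by induction on subcritical $j$ that the eigenvalue $\lambda_j$ of $L|_{\mathcal X}$ with index $j$ is real, non-zero, simple and alone on its circle, and that its eigenfunction has $V(F_j)=j$. Let $\mathcal X'$ be the spectral complement of $F_0,\ldots,F_{j-1}$, and $R$ the spectral radius on $\mathcal X'$.

*Step 1: an element of small variation.* The space $\mathcal X'$ has codimension $j$, so it contains a non-zero combination of $j+1$ functions $E_v$. Lemmas 1 and 2 give $R>0$.

Let $W$ be the real spectral subspace of the circle $|\lambda|=R$. Let $W_0\subset W$ be spanned by the real and imaginary parts of the eigenvectors.

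Consider the $j$ functionals defining $\mathcal X'$, together with one non-zero coordinate of the spectral projection onto $W$. They are linearly independent, and by density they remain so on the span of $j+1$ suitable functions $E_v$. Hence some $F\in\mathcal X'$ with $V(F)\le j$ has a non-zero component in $W$. By the Jordan form, $L^NF/\|L^NF\|$ has a limit point in $W_0$. By property 1, the minimum $k$ of $V$ on $W_0\setminus\{0\}$ is at most $j$.

*Step 2: $W_0$ is a line.* The map $O=L/R$ is orthogonal for a suitable scalar product on $W_0$. The unit vectors with $V=k$ form a compact set $\mathcal C$, and $O\mathcal C\subset\mathcal C$. An isometry of a compact metric space into itself is onto, so $O\mathcal C=\mathcal C$.

Let $F\in\mathcal C$. By Lemmas 2 and 3(b), some power of $O$ maps all unit vectors near $F$ into $\mathcal C$. These vectors must then already belong to $\mathcal C$. Thus $\mathcal C$ is both open and closed in the unit sphere. If $\dim W_0\ge2$ it is the whole sphere, contrary to Lemma 3(c). Hence $W_0=\mathbb RF_j$, with eigenvalue $\lambda_j=\pm R$.

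*Step 3: simplicity and the value of $V$.* An eigenfunction with variation $k$ is strict, by Lemma 2. All nearby $F'$ therefore obey both $V(F')\ge k$ and $V(LF')\le k$. It follows that $V\equiv k$ along any two-sided orbit whose direction converges to such eigenfunctions in the past and in the future.

A Jordan block at $\lambda_j$ would give an invariant plane consisting of such orbits. So would an earlier eigenfunction $F_i$ with $V(F_i)=k$. Both are excluded by Lemma 3(c). Hence $\lambda_j$ is simple and $k=j$, which completes the induction.

*Step 4: signs and the inequality (12).* Let $k$ be subcritical, and choose the sign of $F_k$ so that $H_qF_k\ge0$ for some admissible $q$ of degree $k$. By (10) and Lemma 3(a) we have $\epsilon^k\lambda_k>0$. Since $F_0$ is positive, (11) gives $\lambda_0=\mu_\rho$.

For $k\ge1$, choose among the admissible $q$ of degree $k$ with $H_qF_k\geq0$ one that maximizes $\nu_{\rho+k}(H_qF_k)$. As $\nu_{\rho+k}$ is not a point mass, (10) gives
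$$|\lambda_k|\,\nu_{\rho+k}(H_qF_k)\ \ge\ |\lambda_k|\,\nu_{\rho+k}(H_{\tilde q}F_k)\ >\ \mu_{\rho+k}\,\nu_{\rho+k}(H_qF_k).$$
Thus $|\lambda_k|>\mu_{\rho+k}$. If $m\notin\{0,1,\ldots\}$, the subcritical indices are precisely $0,\ldots,r-1$, and the proof is complete.

*Step 5: non-negative integer $m$.* For $F\ge0$ of degree $m-2$ we have
$$z_+z_-L_{\rho+1}F=|A'|\,L_\rho(z_+z_-F).$$
Taking the positive eigenfunction for $F$ and applying $\nu_\rho$ gives
$$\mu_{\rho+1}\le|t|\,\mu_\rho .\tag{13}$$

The map $\partial_u^{m+1}$ sends $\mathcal H_m$ onto $\mathcal H_{-m-2}$, with kernel $\mathcal X$. Bol's classical identity states that
$$\partial_u^{m+1}\Big[(cu+d)^mf\Big(\frac{au+b}{cu+d}\Big)\Big]=\frac{(ad-bc)^{m+1}}{(cu+d)^{m+2}}\,f^{(m+1)}\Big(\frac{au+b}{cu+d}\Big).$$
Applied to (3), it gives
$$\partial_u^{m+1}L_\rho=\epsilon^{m+1}L_{\rho+m+1}\,\partial_u^{m+1}.\tag{14}$$
For $n=\rho=0$ this is the degeneracy found in [1].

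The spectrum of $L_\rho$ thus consists of $\lambda_0,\ldots,\lambda_m$ and the spectrum of $\epsilon^{m+1}L_{\rho+m+1}$. The latter operator acts in negative degree and has already been treated. Its leading eigenvalue is simple and strictly dominant, with modulus $\mu_{\rho+m+1}<\mu_{\rho+m}\le|\lambda_m|$. ∎

### 4.3. Spectral decompositions

Suppose that $m\notin\{0,1,\ldots\}$. Then $|b_j|\asymp(1+j)^{-m-1}$, so the functions $\psi_j=|b_j|^{1/2}|t|^{j/2}u^j$ are orthonormal for an equivalent scalar product $(\cdot,\cdot)$, which we now adopt. The symmetric function
$$\Gamma(u,v)=\big\langle[(1+uv)\cosh\theta+(u+v)\sinh\theta]^m\big\rangle_\theta=\sum_{j,k}\Gamma_{jk}u^jv^k$$
is analytic for $|u|,|v|<1$. By (3), $\widehat{LE_v}(u)=\kappa\Gamma(tu,v)$. The matrix of $L$ in the basis $\psi_j$ is therefore
$$L_{jk}=\kappa\,\epsilon^j\,\frac{|t|^{(j+k)/2}\,\Gamma_{jk}}{|b_jb_k|^{1/2}}\,\operatorname{sgn}b_k .\tag{15}$$

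**Theorem 2.** *In addition to the assumptions of section 2, suppose that $J<0$, or that $\theta$ and $-\theta$ have the same distribution. Then for every real $n$ and integer $\rho\geq0$ the spectrum of $L_\rho$ is real, and $\mathcal H_m$ has a Riesz basis of eigenfunctions with non-zero eigenvalues.*

*Proof.* First let $m\notin\{0,1,\ldots\}$. Define $\Sigma\psi_j=\pm(-1)^j\operatorname{sgn}(b_j)\psi_j$. The overall sign can be chosen so that $\Sigma\psi_j=\psi_j$ for all $j\ge r-1$.

By (15), $\Sigma L$ is symmetric if $\epsilon=-1$. It is also symmetric if $\Gamma_{jk}=0$ for odd $j+k$, which holds for symmetric fields. Thus $L$ is self-adjoint for the possibly indefinite form $[F,F']=(F,\Sigma F')$.

Replace $\theta$ by $s\theta$, with $0\le s\le1$. The operator $L$ is norm continuous in $s$, by dominated convergence in (3). Its first $r$ eigenvalues are separated in modulus from the rest. For $s>0$ this is Theorem 1, and for $s=0$ we have $L\psi_j=\kappa t^j\psi_j$.

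The spectral projection $\Pi_s$ of these $r$ eigenvalues is therefore continuous in $s$, and self-adjoint for the form. The form is non-degenerate on its range, so its signature there does not depend on $s$. At $s=0$ the range is spanned by $\psi_0,\ldots,\psi_{r-1}$, and contains a negative definite subspace of the largest dimension possible in $\mathcal H_m$. The same then holds at $s=1$. Hence the form is non-negative on $\ker\Pi_1$.

For $F\in\ker\Pi_1$, the Cauchy–Schwarz inequality now gives
$$\|F\|^2=[F,(1-\Pi_1)\Sigma F]\le[F,F]^{1/2}\,\|1-\Pi_1\|\,\|F\| .$$
On $\ker\Pi_1$ the form is thus an equivalent scalar product, for which $L$ is compact, self-adjoint and injective. The spectral theorem provides a basis of eigenfunctions there. We complete it with $F_0,\ldots,F_{r-1}$.

If $m\in\{0,1,\ldots\}$, the polynomials form a spectral subspace with simple real eigenvalues. By (14), on its complement $L_\rho$ is similar to $\pm L_{\rho+m+1}$, which has just been treated. ∎

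Under the hypotheses of Theorem 2, the moments (4) are therefore absolutely convergent sums of pure powers $\lambda_{\rho,k}^{N-1}$ of real numbers. This is the form of expansion used in [3].

## 5. Applications of the theory

### 5.1. The matrix $T_n$ at integer $n$

Let $n\ge1$ be an integer. By [1], the spectrum of $T_n$ is made up of the spectra of the polynomial blocks $\rho\le n/2$, each repeated $\binom n\rho-\binom n{\rho-1}$ times. In our notation these eigenvalues are $\epsilon^\rho\lambda_{\rho,k}$ with $0\le k\le n-2\rho$. From (12) and (13) we obtain
$$\lambda_{0,0}>|\lambda_{0,1}|>\lambda_{1,0}>\lambda_{2,0}>\cdots$$
The second eigenvalue of $T_n$ is thus simple and replica symmetric. Without disorder it is $n$-fold degenerate, and every field distribution allowed in section 2 splits this level in the same direction.

The ansatz of [2] produces only the $n+1$ values $\epsilon^\rho\lambda_{\rho,0}$, with $0\le\rho\le n$, and so omits this eigenvalue. Inequality (12) gives those values a precise meaning. For $1\le\rho\le n$, the number $\lambda_{\rho,0}$ is a strict lower bound for the replica symmetric level $|\lambda_{0,\rho}|$.

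### 5.2. Biased binary fields

We next let $\theta=h$ with probability $p$, and $\theta=-h$ otherwise.

**Theorem 3.** *For every real $n$ and integer $\rho\geq0$ there are $h>0$ and $p\in(0,1)$ such that $\lambda_{\rho,r}$ and $\lambda_{\rho,r+1}$ form a non-real conjugate pair for all sufficiently small $J>0$.*

*Proof.* By step 5 of the proof of Theorem 1, it suffices to treat $m\notin\{0,1,\ldots\}$. Put $\Delta_l=\det(\Gamma_{jk}/b_k)_{0\le j,k<l}$, which does not depend on $J$. We show in the Appendix that $h$ and $p$ can be chosen such that
$$\Delta_r>0,\qquad\Delta_{r+1}=0,\qquad\Delta_{r+2}>0 .\tag{16}$$

The entries (15) decay exponentially, so $L$ is of trace class. Its Fredholm determinant is
$$\det(1-\xi L/\kappa)=\sum_{l\ge0}(-\xi)^le_l,\qquad e_l=\sum_{j_1<\dots<j_l}t^{j_1+\dots+j_l}\det\big(\Gamma_{j_aj_{a'}}/b_{j_{a'}}\big)_{a,a'=1}^{l}.$$
Here $e_l=t^{l(l-1)/2}[\Delta_l+O(t)]$. Since $|\Gamma_{jk}/b_k|\le C2^{j+k}$, Hadamard's inequality also gives $|e_l|\le(2C)^ll^{l/2}(4t)^{l(l-1)/2}$ for $t\le\frac18$.

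We set $\xi=t^{-r-1/2}y$ and multiply by $t^{r(r+2)/2}$. The $l$-th term becomes
$$t^{(l-r)(l-r-2)/2}\,[\Delta_l+O(t)]\,(-y)^l .$$
As $t\to0$, the sum converges locally uniformly to $(-y)^r(\Delta_r+\Delta_{r+2}y^2)$. By Hurwitz's theorem, $r$ zeros tend to the origin and two tend to the imaginary roots of the bracket. All others tend to infinity. Hence
$$\lambda_{\rho,r},\ \lambda_{\rho,r+1}=\pm\,\mathrm i\,\kappa\,t^{r+1/2}\sqrt{\Delta_{r+2}/\Delta_r}\;[1+o(1)].\tag{17}$$
∎

At $n=0$ any bias $p\notin\{0,\frac12,1\}$ can be used. If $\tanh^2h=1/[3-2(2p-1)^2]$, then (14), (17) and the Appendix give
$$\lambda_{0,2},\ \lambda_{0,3}=\pm\,\mathrm i\sqrt6\,(2p-1)\,\frac{\tanh h}{\cosh^4h}\;t^{5/2}\,[1+o(1)] .\tag{18}$$
Thus the operator which determines the stationary field distribution can have non-real eigenvalues, although every matrix $T_n$ has a real spectrum.

### 5.3. Fractional moments of the partition function

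Section 3 does not require translation invariance, so it also applies to inhomogeneous chains.

**Theorem 4.** *Consider an open chain with arbitrary fixed bonds $J_1,\ldots,J_N>0$ and end fields $x,y$. Let the interior fields be independent, with finite exponential moments, but otherwise arbitrary. If $l\ge2$ is an integer and $n>l-2$, then*
$$\det\Big[\,\overline{Z(x_i,y_j)^n}\,\Big]_{i,j=1}^l>0\qquad\text{whenever }x_1<\dots<x_l,\quad y_1<\dots<y_l .$$

*Proof.* Let $f(x)$ be a non-trivial linear combination of the functions $\overline{Z(x,y_j)^n}$. It arises from a combination of $l$ linearly independent powers of linear forms, by alternately applying bonds and field averages. These operations are injective, so $f\ne0$. By Lemma 1, Proposition 1 and property 2, we have $V(f)\le l-1$.

By Rolle's theorem, each factor $\Theta-c$ removes at most one sign change. Hence $f$ has at most $l-1$ sign changes.

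It also has at most $l-1$ distinct zeros. Otherwise we could add a small multiple of the positive function $\overline{Z(x,y_1)^n}$, choosing its sign so as to split at least half of the zeros of even order. This would produce at least $l$ sign changes.

The determinant therefore never vanishes. Its sign is unchanged when the interior fields are scaled to zero, in which case
$$Z\propto\cosh x\,\cosh y\,\Big(1+\tanh x\,\tanh y\prod_i\tanh J_i\Big).$$
For small $x_i$ and $y_j$ the determinant then has the sign of $\prod_{j<l}\binom nj$, which is positive. ∎

For $l=2$ this is an inequality of FKG type. Without disorder it reduces to the result on $(1+uv)^n$ in [9, Theorem C]. It is shown there that for non-integer $n\in(0,l-2)$ the matrix has a negative minor, so the threshold cannot be lowered.

## 6. Discussion

We have determined how much of the spectral structure at integer $n$ survives the continuation to real $n$, for random field chains with uniform bonds. The number of leading eigenvalues that are real for all field distributions grows by one each time $n-2\rho$ reaches a non-negative integer. This count reflects how many points at mutual distance one fit into the interval $[0,n-2\rho]$.

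With symmetric fields or antiferromagnetic bonds the diagonalization is complete. With biased fields and ferromagnetic bonds, spectral sums must in general allow for complex terms. Theorem 1 also applies to the replica symmetric transfer matrix of the 'small world' ferromagnet of [2] in its ordered phase, whose effective field is a Poissonian sum of bounded terms.

Two questions remain open. We have not decided whether the generalized eigenfunctions are complete for biased ferromagnetic chains. Nor have we treated chains in which both bonds and fields are random. There the motion (7) of the roots depends on the value of the bond, so inequality (6) can no longer be averaged directly.

## References

[1] M Weigt and R Monasson, Replica structure of one-dimensional disordered Ising models, *Europhys. Lett.* **36** (1996) 209; arXiv:cond-mat/9608149.

[2] T Nikoletopoulos and A C C Coolen, Diagonalization of replicated transfer matrices for disordered Ising spin systems, arXiv:cond-mat/0405269.

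[3] C Lucibello, F Morone and T Rizzo, One-dimensional disordered Ising models by replica and cavity methods, arXiv:1401.5052.

[4] A Comtet, C Texier and Y Tourigny, Representation theory and products of random matrices in $SL(2,\mathbb R)$, arXiv:1911.00117.

[5] F R Gantmacher and M G Krein, *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems* (AMS Chelsea, 2002).

[6] S Karlin, *Total Positivity* (Stanford University Press, 1968).

[7] C H FitzGerald and R A Horn, On fractional Hadamard powers of positive definite matrices, *J. Math. Anal. Appl.* **61** (1977) 633.

[8] T Jain, Hadamard powers of rank two, doubly nonnegative matrices, *Adv. Oper. Theory* **5** (2020) 839.

[9] A Khare, Multiply positive functions, critical exponent phenomena, and the Jain–Karlin–Schoenberg kernel, arXiv:2008.05121.

[10] G Pólya and G Szegő, *Problems and Theorems in Analysis II*, Part Five (Springer, 1976).

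[11] G Fusco and W M Oliva, A Perron theorem for the existence of invariant subspaces, *Ann. Mat. Pura Appl.* **160** (1991) 63.

[12] D Mayer and G Roepstorff, On the relaxation time of Gauss's continued-fraction map I, *J. Stat. Phys.* **47** (1987) 149.

[13] D Ruelle, Zeta-functions for expanding maps and Anosov flows, *Invent. Math.* **34** (1976) 231.
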